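# The Exact Number of Vector Channels in Subequivariant Object Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Subequivariant Graph Neural Network (SGNN) of Han et al. routes every interaction between objects through object nodes, each carrying two vectors and some scalars. We determine how wide such a node must be. Consider two objects of $n$ identical particles whose centroids are not on a common vertical line. Allow arbitrary continuous subequivariant maps and any number of scalars. If particles carry positions only, all continuous laws can be approximated on compact sets if and only if the node has at least $2n-\alpha(n)$ vector channels, where $\alpha(n)$ counts the ones in the binary expansion of $n$. If velocities are also read and predicted, the threshold is $4n-2\alpha(n)$. Below the threshold, a short-range spring-and-drag law incurs constant worst-case error. At the threshold, a whole object can be encoded losslessly. The encoder comes from a non-constructive solution of a topological problem: exactly $2n-\alpha(n)-1$ continuous pseudoscalars are needed to test whether a centered set of $n$ points in space is symmetric in a given mirror.

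## 1 Introduction

Hierarchical simulators summarize many particles in one object node. SGNN [1] does this while respecting the symmetry that gravity leaves intact, namely rotations and reflections about the vertical axis. Its authors prove that each building block is universal. It is natural to ask whether this guarantee extends to the hierarchy, and at what width.

Picture a cloth hanging in a vertical plane while a neighbor pulls on it. The cloth is symmetric in that plane. Scalars cannot tell its particles whether to move left or right, because scalars do not change under reflection. That information has to arrive in vectors. Each of the $n$ particles can be pulled independently, so the Borsuk–Ulam theorem forces $n$ channels. One might expect $n$ to suffice, with one vector per particle of the neighbor. However, identical particles cannot be assigned to channels continuously, and this has a further cost.

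We compute that cost for two objects with $n$ particles each and centroids that are not vertically aligned. **1.** We prove lower bounds of $2n-\alpha(n)$ channels for positions and $4n-2\alpha(n)$ for positions and velocities. They hold even if the continuous encoder sees the whole scene and knows the law. **2.** We prove that both bounds are attained for every $n$, by a continuous encoder that is independent of the law. This is the main technical contribution, since characteristic classes alone can only rule encoders out. **3.** We extend the formula to particles of several kinds. Permutation symmetry costs one extra channel per state vector for each factor of 2 in the order of the relabeling group.

## 2 Related Work

**Expressivity of equivariant networks.** Universality of scalarization is studied in [2], and its version with gravity in [1]. Joshi et al. [3] analyze geometric message passing through a Weisfeiler–Leman test. Dym et al. [4] prove that scalar and vector features give complete invariants of 3D point clouds. Cen et al. [5] show that pooled vectors vanish on suitably symmetric inputs, and their mechanism is the reason we exclude vertically aligned objects. These works do not determine how many vector channels suffice.

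**Topological width bounds.** Borsuk–Ulam arguments bound the latent dimension of Deep Sets and Janossy pooling [6, 7]. There scalars are the resource, whereas here they are free. Sets of parity-odd variables that detect all chiral events are constructed in [8] for specific classes of particle collisions.

**Configuration spaces.** The number $2n-\alpha(n)$ is the lower bound of Cohen and Handel [9] for $n$-regular maps of the plane, and our lower bound for positions uses their characteristic class. A Vandermonde map attains their bound when $n$ is a power of two. We need a nonlinear map for every $n$, defined on all configurations in space. We obtain it from the computations in [10–14], using the standard tools of stable Euler classes, transfer and localization [15, 18]. Stable methods for maps of free involutions into spheres appear, for example, in Stolz [16]. A recent preprint [17] proves sharpness of a different bound for configuration spaces, on their Schwarz genus.

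## 3 The Width of an Object Node

### 3.1 Background

**Subequivariance.** Let $g=(0,0,1)$ and $O_g(3)=\{O\in O(3):Og=g\}$. A map is *subequivariant* if it commutes with this group, which acts trivially on scalars. The block of [1] is

$$(Z,h)\mapsto [Z,g]\,\sigma\big([Z,g]^\top[Z,g],h\big),\tag{1}$$

where $\sigma$ is an MLP that may also output scalars. Such blocks approximate continuous subequivariant maps uniformly on compact sets [1, Theorem 1].

**Scenes and laws.** Fix $m\in\{1,2\}$. A particle has state $Z_i=[x_i]$ if $m=1$ and $Z_i=[x_i,v_i]$ if $m=2$. An *object* is an unordered set of $n$ states with distinct positions. A *scene* is a pair of objects $(A,B)$. It is *off-axis* if the difference of centroids $\bar x_B-\bar x_A$ is not parallel to $g$.

A *law* assigns an increment $Y_i(A,B)\in\mathbb R^{3\times m}$ to each particle of $A$ in each off-axis scene. Laws are continuous, subequivariant, invariant under translations and compatible with relabeling.

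**Definition 1 ($k$-channel model).** A $k$-channel model consists of two maps:

- an encoder $(A,B)\mapsto(C,c)\in\mathbb R^{3\times k}\times\mathbb R^s$, with $s$ arbitrary;
- a decoder $(A,C,c)\mapsto(\hat Y_i)_{i\in A}$.

Both are continuous, subequivariant, invariant under translations of the scene and compatible with relabeling. The error on a scene is $\max_i\|\hat Y_i-Y_i\|$, in the Frobenius norm. We call $k$ channels *universal* if such models approximate every law uniformly on every compact set of off-axis scenes.

### 3.2 The Exact Threshold

Put $\kappa(n)=2n-\alpha(n)$. Fix a smooth function $\omega$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. The hard law is

$$Y_i=\sum_{j\in B}\omega(\|x_j-x_i\|)\,(Z_j-Z_i).\tag{2}$$

Its first column is a short-range spring force. Its second column, when present, is viscous drag.

**Theorem 1.** *Let $n\ge1$ and $m\in\{1,2\}$. Then $k$ channels are universal if and only if $k\ge m\kappa(n)$. More precisely:*

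*(a) There is a compact set of off-axis scenes on which (2) satisfies $\|Y_i\|\le3$, and on which every model with $k<m\kappa(n)$ has worst-case error at least $1$.*

*(b) There is an encoder with $m\kappa(n)$ channels that depends only on the state of $B$ relative to $\bar x_A$, and determines that state, on all off-axis scenes. Universality also holds for $m\kappa(n)$-channel models built from blocks (1) and sums over particles, if their internal widths are unrestricted.*

Gravity and the line between the centroids span a vertical plane. Once one channel specifies that line, the only remaining ambiguity is reflection in this plane. The other channels must resolve it whenever $B$ differs from its mirror image.

Let $\tau(t,y,z)=(-t,y,z)$, and let $X_n$ be the space of $n$-element subsets of $\mathbb R^3$ with centroid $0$.

**Theorem 2.** *For every $n\ge1$ there is a continuous map $\chi:X_n\to\mathbb R^{\kappa(n)-1}$ such that*

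$$\chi(\tau x)=-\chi(x),\qquad \chi(x)=0\iff\tau x=x.$$

*No such map exists with fewer coordinates.*

The proofs are in Appendices A.1 and A.2. We first build $\chi$ near the symmetric configurations, by passing to a cover of odd degree where the necessary trivial subbundles exist. We then extend it to all configurations. Composing with maps of odd degree removes the odd-primary obstructions, and mod 2 homology controls the rest.

### 3.3 Application to Hierarchical Modeling

The third stage of SGNN [1, Eq. (12)] receives the original particle states, the updated object features and the edges within objects. Its output on $A$ therefore depends on $B$ only through the features of $A$'s object node. Subtracting $\bar x_A$ from position-like channels makes those features translation invariant.

For the scenes in Theorem 1(a), the interaction graph is constant if the cutoff radius is $5$, or if it is large enough to connect all particles. The encoder is then continuous on these scenes, which is all that the proof uses. Thus the lower bound applies to SGNN with MLPs of any size. If the three stages are repeated, it applies to the total number of channels over all repetitions.

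Particles in [1] also carry attributes, and the final layer predicts positions only. The next result covers both features. Write $\nu_2(N)$ for the exponent of 2 in $N$.

**Theorem 3.** *(a) Suppose each object has $n_j$ particles of kind $j$, with $n=\sum_j n_j$, and relabelings preserve kinds. For $m\in\{1,2\}$, the least universal number of channels is*

$$m\sum_j\kappa(n_j)=m\Big(n+\nu_2\big(\textstyle\prod_j n_j!\big)\Big).$$

*(b) Suppose particles are identical and carry positions and velocities, but laws output one vector per particle. Then the least universal number is $\kappa(n)$ or $\kappa(n)+1$. The upper bound holds for any number of particles in $B$.*

## 4 Examples

**Thresholds.** The table lists the least universal number of channels.

| $n$ | 1 | 2 | 3 | 4 | 7 | 8 | 64 | 1000 |
|---|---|---|---|---|---|---|---|---|
| $m=1$, all kinds distinct | 1 | 2 | 3 | 4 | 7 | 8 | 64 | 1000 |
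| $m=1$, identical particles | 1 | 3 | 4 | 7 | 11 | 15 | 127 | 1994 |
| $m=2$, identical particles | 2 | 6 | 8 | 14 | 22 | 30 | 254 | 3988 |

**A dumbbell.** For $n=2$, write $x_1-x_2=(t,y,z)$, which is defined up to sign. The centered pair is symmetric exactly when $t=0$ or $y=z=0$. So $\chi=(ty,tz)$ has the properties required in Theorem 2.

**A twisted stack.** The off-axis assumption cannot be dropped when $n\ge2$. Let $A$ be a large horizontal regular $n$-gon at rest. Let $B$ be a slightly raised copy, slightly rotated about the common axis. Rotation by $2\pi/n$ fixes the scene, so every channel is vertical, as in [5]. The prediction then has all the vertical mirror symmetries of $A$, whereas (2) twists $A$. No number of channels suffices.

## 5 Discussion

**Limitations and Future Work.** The map $\chi$ is not explicit, and we give no bound on its Lipschitz constant or on the size of the MLPs approximating it. The lower bound is a worst-case statement about deformable objects and does not apply to laws restricted to rigid motions. It also does not apply if particle-level messages from other objects bypass the object node. Theorem 3(b) leaves a gap of one channel.

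**Conclusion.** For two off-axis objects of $n$ identical particles, the universality of subequivariant blocks survives pooling into an object node exactly when the node has at least $m(2n-\alpha(n))$ vector channels. Additional scalars cannot replace any of them.

## Appendix A: Theoretical Preliminaries and Proofs

A continuous map between spaces with involution is *odd* if it commutes with the involutions. Spheres and sphere bundles $S(V)$ carry the antipodal involution. Homology and cohomology have coefficients in $\mathbb F_2$ unless stated otherwise. We write $w$ for the total Stiefel–Whitney class and $\bar w=w^{-1}$.

Let $\mathcal B(d,n)$ be the space of $n$-element subsets of $\mathbb R^d$. Let $\xi_{d,n}$ be the vector bundle whose fiber at $x$ is the space of real functions on $x$. We use four known facts.

**(F1)** For $d\ge2$ and $n\ge1$, the space $\mathcal B(d,n)$ deformation retracts onto a finite complex of dimension $(d-1)(n-1)$, which we call its *core* [14]. Moreover,

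$$H_i(\mathcal B(d,n))=0\quad\text{for } i>(d-1)(n-\alpha(n)).$$

Indeed, $\bigoplus_nH_*(\mathcal B(d,n))$ is a polynomial algebra whose generators each involve $2^j$ points, for some $j$, and have degree at most $(d-1)(2^j-1)$ [10, 11].

**(F2)** If $n$ is a power of two, then $w_{n-1}(\xi_{d,n})^{d-1}\ne0$. This is due to Fuks for $d=2$ and to Hưng in general; see [12].

**(F3)** The bundle $2\xi_{2,n}$ is trivial, by the complex Vandermonde matrix [10]. The bundle $4q\,\xi_{3,n}$ is stably trivial for some odd $q$ [13, Theorem 1.1]. Total classes have 2-power order on a finite complex, so $w(\xi_{2,n})^2=1$ and $w(\xi_{3,n})^4=1$.

**(F4)** Let $L$ be the sign representation of $\mathbb Z/2$. For a finite $\mathbb Z/2$-complex $K$, let $\gamma_k(K)$ be the equivariant stable homotopy class of $K_+\to S^0\to S^{kL}$. If the action is free, this is the stable cohomotopy Euler class of $K\times_{\mathbb Z/2}kL$. It vanishes if there is an odd map $K\to S^{k-1}$. For free $K$ with $\dim K\le2k-3$, the converse holds by the fiberwise Freudenthal theorem [15, Part II, §4].

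### A.1 Proof of Theorem 1

**Lemma 1.** *Let $V$ be a bundle of rank $r$ over a finite complex, with $\bar w_j(V)\ne0$. If $k<r+j$, every odd map $S(V)\to\mathbb R^k$ has a zero.*

*Proof.* Otherwise the first Stiefel–Whitney class $\lambda$ of the double cover $S(V)\to P(V)$ satisfies $\lambda^k=0$. Then $\lambda^{r-1+j}=0$. But the integral of $\lambda^{r-1+j}$ along the fibers of $P(V)$ is $\bar w_j(V)$. ∎

Suppose $x$ is $\tau$-symmetric, and write $\tau x_i=x_{\pi(i)}$. Call a displacement $(u_i)$ *antisymmetric* if $u_{\pi(i)}=-\tau u_i$. Suppose $x$ has $a$ points on the mirror and $b$ mirror pairs. A point on the mirror can move only along the normal. The displacement of a pair is determined by that of its member with $t>0$. Identifying the open half-space with $\mathbb R^3$, we find that the antisymmetric displacements form the bundle

$$W_{a,b}=\xi_{2,a}\oplus3\xi_{3,b}.\tag{3}$$

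**Proof of (a).** We first choose a compact family $Q$ of symmetric configurations.

For $m=1$, write $n$ as a sum of distinct powers $2^j$. Place the cores of the spaces $\mathcal B(2,2^j)$ in disjoint discs of the mirror, and let $Q$ be their product. Put $V=W_{n,0}$. By (F3), $\bar w(V)=w(V)$. By (F2) and the Künneth formula, $\bar w_{n-\alpha(n)}(V)\ne0$. The rank plus this degree is $\kappa(n)$.

For $m=2$, write $n=a+2b$ with $a\in\{0,1\}$, and write $b$ as a sum of distinct powers $2^j$. Place the cores of the $\mathcal B(3,2^j)$ in disjoint balls in $t>0$. Add their mirror images, and one fixed point on the mirror if $a=1$. Let $Q$ be the product, and put $V=2W_{a,b}$. By (F3),

$$\bar w(V)=w(\xi_{3,b})^{-6}=w(\xi_{3,b})^2.$$

By (F2) and Künneth, this is nonzero in degree $2(b-\alpha(b))$. Since $\alpha(n)=a+\alpha(b)$, the rank plus this degree is

$$2a+6b+2(b-\alpha(b))=2\kappa(n).$$

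In both cases, dilate $Q$ so that all interparticle distances are at least $10$. Regard an element of $V$ as a family $u_i\in\mathbb R^{3\times m}$, and normalize $S(V)$ by $\max_i\|u_i\|=1$.

Let $e_0=(0,1,0)$. Put $\Delta=[2e_0]$ if $m=1$ and $\Delta=[2e_0,0]$ if $m=2$. For $(x,u)\in S(V)$, let $A$ be the configuration $x$ at rest, and let $B$ have states $Z_i+\Delta+u_i$.

These scenes form a compact set. They are off-axis, because the mean of an antisymmetric displacement is normal to the mirror. Each particle of $A$ is within distance $3$ of its partner in $B$ and at distance at least $7$ from the other particles of $B$. Hence (2) gives $Y_i=\Delta+u_i$, and $\|Y_i\|\le3$.

Up to relabeling, $\tau$ takes the scene $(x,u)$ to the scene $(x,-u)$. So the normal components of the $k$ channels form an odd map $S(V)\to\mathbb R^k$. If $k<m\kappa(n)$, Lemma 1 gives a scene where they all vanish.

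At that scene $\tau$ fixes the decoder's input $(A,C,c)$, so $\hat Y_{\pi(i)}=\tau\hat Y_i$. The errors $E_i=\hat Y_i-Y_i$ therefore satisfy

$$E_i-\tau E_{\pi(i)}=-2u_i.$$

It follows that $\max_i\|E_i\|\ge1$. ∎

**Proof of (b).** We use the existence of $\chi$, which is proved independently in A.2. Translate so that $\bar x_A=0$. Let $e$ be the horizontal unit vector in the direction of $\bar x_B$, and put $e^\perp=e\times g$. Let $R_e$ be the rotation about $g$ that takes $e_0$ to $e$. Let $\mathring x$ and $\mathring v$ be the positions and velocities of $B$ with their means subtracted.

*The channels.* For $m=1$, use

$$\bar x_B,\qquad \chi_j(R_e^{-1}\mathring x)\,e^\perp\quad(1\le j<\kappa(n)).\tag{4}$$

These commute with rotations about $g$. For a reflection $O\in O_g(3)$, we have $(Oe)^\perp=-Oe^\perp$ and $R_{Oe}^{-1}O=\tau R_e^{-1}$. The two signs cancel, so (4) is subequivariant.

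For $m=2$, add the channels $\bar v_B$ and $\chi_j\big(R_e^{-1}(\mathring x+\delta\mathring v)\big)e^\perp$, where

$$\delta=\frac{\min_{i\ne l}\|\mathring x_i-\mathring x_l\|}{4(1+\max_i\|\mathring v_i\|)}.$$

If $n=1$ there are no $\chi_j$, and $\delta$ is not needed.

For $c$, take finitely many polynomials generating the $O_g(3)\times S_n$-invariants of $B$. They separate orbits because the group is compact.

*Injectivity.* Suppose $B$ and $B'$ have the same code. The scalars give $B'=OB$ for some $O\in O_g(3)$, and this $O$ fixes every channel. In particular $Oe=e$. So $O$ is either the identity or the reflection in the plane spanned by $e$ and $g$.

In the second case, all the coefficients $\chi_j$ vanish. Thus $\mathring x$ is $O$-symmetric, and so is $\mathring x+\delta\mathring v$ when $m=2$. By the choice of $\delta$, the two symmetries induce the same permutation, so the centered velocities are symmetric too. The means are channels and are fixed by $O$. Hence $B'=OB=B$.

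*Approximation by blocks.* Fix a law and a compact set of off-axis scenes. We may assume the set is $O_g(3)$-invariant.

Let $\mu(Z,e)$ list the monomials of degree at most $n$ in the entries of $R_e^{-1}Z$. Record those that are even under $\tau$ as scalars, and multiply the odd ones by $e^\perp$. As above, $\mu$ is subequivariant.

Power sums of degree at most $n$ determine a set of $n$ vectors. Together with injectivity, this yields factorizations

$$(C,c)=\psi_1\Big(e,\sum_{j\in B}\mu(Z_j,e)\Big),\qquad Y_i=\psi_2\Big(Z_i,C,c,\sum_{j\in A}\mu(Z_j,e)\Big),$$

where the decoder reads $e$ from $C$.

A continuous surjection between compact Hausdorff spaces is a quotient map, so $\psi_1$ and $\psi_2$ are continuous on their domains. They are also subequivariant. Extend these maps, together with $\mu$ and the map producing $e$, from their compact domains by Tietze's theorem, and average over $O_g(3)$. Approximating each by a block (1) approximates the composition uniformly. ∎

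### A.2 Proof of Theorem 2

A map $\chi$ with fewer coordinates would, through (4), contradict Theorem 1(a). It remains to prove existence. The case $n=1$ is trivial, and $n=2$ was done in Section 4. For $n\ge3$ we need four lemmas.

**A 2-local sphere.** Let $k\ge3$. For odd $q$, joining the map $z\mapsto z^q$ on $S^1$ with an identity map gives an odd self-map of $S^{k-1}$ of degree $q$. Let $T_k$ be the mapping telescope of these maps for $q=3,5,7,\dots$

The space $T_k$ has a free involution and is the 2-localization of $S^{k-1}$ [18]. In particular, it is $(k-2)$-connected and its homotopy groups are finitely generated $\mathbb Z_{(2)}$-modules. A compact subset lies in a finite stage, and each finite stage retracts equivariantly onto a sphere. Consequently:

$(*)$ *If a compact space has an odd map to $T_k$, it has an odd map to $S^{k-1}$.*

For a free pair with quotient $(M,M_0)$, the obstructions to extending an odd map into $T_k$ lie in $H^{j+1}(M,M_0;\pi_jT_k)$. The coefficients are twisted by the involution [19, II.3].

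**Lemma 2 (extension).** *Let $(\tilde M,\tilde M_0)$ be a free $\mathbb Z/2$-CW pair whose quotients $M$ and $M_0$ are homotopy equivalent to finite complexes. Let $k\ge3$, and suppose $H^i(M,M_0)=0$ for all $i\ge k$. If $\tilde M_0$ has an odd map to $S^{k-1}$, then so does $\tilde M$.*

*Proof.* Let $\Pi$ be a finitely generated $\mathbb Z_{(2)}$-module with involution, and let $i\ge k$. We claim that $H^i(M,M_0;\Pi)=0$.

If $\Pi$ is finite, its composition factors are trivial modules $\mathbb F_2$, and the claim follows. If $\Pi$ is torsion-free, then $H^i(M,M_0;\Pi)/2$ embeds in $H^i(M,M_0;\Pi/2)=0$. The cohomology is finitely generated over $\mathbb Z_{(2)}$, so Nakayama's lemma applies. Every $\Pi$ is an extension of a module of the second type by one of the first.

Since $\pi_jT_k=0$ for $j<k-1$, all obstructions vanish. We obtain an odd map $\tilde M\to T_k$. The space $\tilde M$ is equivariantly homotopy equivalent to a finite complex, so $(*)$ applies. ∎

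**Lemma 3 (odd order).** *Let $V$ have rank $r\ge3$ over a finite complex $Q$ with $\dim Q<r$. If an odd multiple of $V$ is stably trivial, there is an odd map $S(V)\to S^{r-1}$.*

*Proof.* The hypothesis gives $w_1(V)=0$, so $V$ is classified by a map $Q\to BSO(r)$. Since $\dim Q<r$,

$$[Q,BSO(r)_{(2)}]=[Q,BSO_{(2)}]=[Q,BSO]\otimes\mathbb Z_{(2)}.$$

The class of $V$ vanishes here. So the classifying map lifts to a CW model $\Phi$ of the homotopy fiber of $BSO(r)\to BSO(r)_{(2)}$.

The space $\Phi$ is simply connected and its homotopy groups are odd torsion. It is therefore $\mathbb Z_{(2)}$-acyclic. Let $E$ be the pullback of the universal bundle to $\Phi$. By the Serre spectral sequence, the inclusion of a fiber $S^{r-1}\subset S(E)$ is a $\mathbb Z_{(2)}$-homology isomorphism.

The relative cellular chain complex of this pair, over $\mathbb Z_{(2)}$, is thus a bounded-below acyclic complex of free $\mathbb Z_{(2)}[\mathbb Z/2]$-modules. It is therefore contractible, and all obstructions to extending $S^{r-1}\subset T_r$ over $S(E)$ vanish. Compose the extension with $S(V)\to S(E)$ and apply $(*)$. ∎

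**Lemma 4 (cancellation and descent).** *Let $V$ be a vector bundle over a finite connected complex $Q$, and let $k\ge1$.*

*(i) If $\dim Q<k$ and $\gamma_{k+1}(S(V\oplus\mathbb R))=0$, then $\gamma_k(S(V))=0$.*

*(ii) If $p:Q'\to Q$ is a covering of odd degree and $\gamma_k(S(p^*V))=0$, then $\gamma_k(S(V))=0$.*

*Proof.* (i) Give $Q$ the trivial involution, and let $z:Q_+\to Q^V$ be the zero section of the Thom space. There is a cofiber sequence

$$S(V)_+\to Q_+\to Q^V.$$

So $\gamma_k(S(V))=0$ exactly when $\gamma_k(Q)=uz$ for some equivariant stable map $u:Q^V\to S^{kL}$.

Apply the same criterion to $V\oplus\mathbb R$ and desuspend by $L$. This gives a map $u$ such that $uz-\gamma_k(Q)$ is killed by $S^{kL}\to S^{(k+1)L}$. The fiber of the latter map is $(\mathbb Z/2)_+\wedge S^{kL}$. By the Wirthmüller isomorphism, equivariant stable maps from $Q_+$ to this fiber are ordinary stable maps $Q_+\to S^k$. These vanish because $\dim Q<k$. Hence $uz=\gamma_k(Q)$.

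(ii) View $\gamma=\gamma_k(S(V))$ as a twisted stable cohomotopy class on $P(V)$. For a covering of degree $d$, pullback followed by transfer is multiplication by an element $d+\eta$ of the stable cohomotopy ring $\pi^0(P(V))$. The element $\eta$ vanishes on points, so it is nilpotent.

By hypothesis, $\gamma$ vanishes on a covering of odd degree $d$. It also vanishes on the double cover $S(V)\to P(V)$, where the associated line bundle is trivial. So $\gamma$ is annihilated by elements $d+\eta$ and $2+\eta'$ with $\eta,\eta'$ nilpotent. These generate the unit ideal. ∎

From now on, let $n\ge3$, $X=X_n$ and $k=\kappa(n)-1$. Legendre's formula gives

$$n-\alpha(n)=\nu_2(n!)\ge\lfloor n/2\rfloor\ge1,\tag{5}$$

and so $k\ge n$.

The fixed set of $\tau$ in the manifold $X$ is a disjoint union of closed submanifolds $F_{a,b}$ with $a+2b=n$. Each $F_{a,b}$ is homotopy equivalent to the product $Q_{a,b}$ of the cores of $\mathcal B(2,a)$ and $\mathcal B(3,b)$. A factor with no particles is a point. By (F1),

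$$\dim Q_{n,0}=n-1,\qquad \dim Q_{a,b}\le n-2\quad(b\ge1).\tag{6}$$

The normal bundle $V_{a,b}$ of $F_{a,b}$ consists of the antisymmetric displacements that preserve the centroid. Thus $V_{a,b}\oplus\mathbb R\cong W_{a,b}$.

**Lemma 5 (near the symmetric configurations).** *There is an odd map $S(V_{a,b})\to S^{k-1}$.*

*Proof.* It suffices to work over $Q=Q_{a,b}$. Write $V=V_{a,b}$.

By (F3), $2\xi_{2,a}$ is trivial. If $b\ge1$, then (F1), (F3) and Lemma 3 give an odd map $S(4\xi_{3,b})\to S^{4b-1}$. Their join is an odd map

$$S(2\xi_{2,a}\oplus4\xi_{3,b})\to S^{2n-1}.\tag{7}$$

Define a covering $p:Q'\to Q$ as follows. A point of $Q'$ records a partition of the $a$ mirror points, and a partition of the $b$ pairs, into blocks. The block sizes are the powers of two in the binary expansions of $a$ and $b$, respectively. The degree of $p$ is a product of two multinomial coefficients, and both are odd by Legendre's formula.

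The indicator functions of the blocks span a trivial subbundle of $p^*(\xi_{2,a}\oplus\xi_{3,b})$. Its rank is $\alpha(a)+\alpha(b)\ge\alpha(n)$. Together with (3), this gives

$$p^*V\oplus\mathbb R^{1+\alpha(n)}\subset p^*(2\xi_{2,a}\oplus4\xi_{3,b}).$$

By (7), $\gamma_{2n}$ vanishes on the sphere bundle of the left side. Since $\dim Q'\le n-1<k$, we can apply Lemma 4(i) a total of $1+\alpha(n)$ times. This gives $\gamma_k(S(p^*V))=0$. Lemma 4(ii) then gives $\gamma_k(S(V))=0$.

By (F4), it remains to check that

$$\dim Q+a+3b-2\le2k-3=2n+2(n-\alpha(n))-5.$$

If $b=0$, the left side is $2n-3$, and the inequality follows from (5). If $b\ge1$, the left side is at most $2n+b-4$ by (6). The inequality then follows from $b+1\le2b\le2(n-\alpha(n))$. ∎

**Completion of the proof.** Put

$$U=\begin{cases}X,&\alpha(n)\ge2,\\ X\setminus F_{n,0},&\alpha(n)=1.\end{cases}$$

Let $F$ be the fixed set of $\tau$ in $U$. In either case, $U\setminus F$ is the space of all asymmetric configurations.

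*Step 1: $H_i(U)=0$ for $i\ge k$.* If $\alpha(n)\ge2$, then $k>2(n-\alpha(n))$, and (F1) applies.

If $\alpha(n)=1$, then $k=2n-2$. The manifold $U\times\mathbb R^3$ is the open subset of $\mathcal B(3,n)$ where the $t$-coordinates are not all equal. Sort the points lexicographically by $(t,y,z)$, and record the first coordinate in which each two consecutive points differ. This is the Fox–Neuwirth partition into open convex cells.

A cell with $r_1$ distinct values of $t$ and $r_2$ distinct values of $(t,y)$ has dimension $n+r_1+r_2$. Its boundary lies in cells of smaller dimension. Here $r_2\ge r_1\ge2$, so compactly supported cohomology vanishes below degree $n+4$. Poincaré duality in dimension $3n$ gives $H_i(U)=0$ for $i>2n-4$.

*Step 2: $H_j(F)=0$ for $j\ge k-1$.* For the components with $b\ge1$, this follows from (6) and $k\ge n$. For $F_{n,0}$, it follows from (F1), because $k-1>n-\alpha(n)$.

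*Step 3: extension.* Let $N$ be a closed invariant tubular neighborhood of $F$ in $U$. Put

$$(\tilde M,\tilde M_0)=(U\setminus F,\;N\setminus F),$$

with quotient $(M,M_0)$. Excision and Steps 1 and 2 give

$$H^i(\tilde M,\tilde M_0)\cong H^i(U,F)=0\qquad(i\ge k).$$

The Gysin sequence of the double cover contains

$$H^i(\tilde M,\tilde M_0)\to H^i(M,M_0)\to H^{i+1}(M,M_0).$$

The second arrow is therefore injective for every $i\ge k$. These groups vanish above $\dim M$, so $H^i(M,M_0)=0$ for all $i\ge k$.

The space $M$ is the quotient of a semialgebraic set by a finite linear group. It is therefore homeomorphic to a semialgebraic set, and has the homotopy type of a finite complex. The space $\tilde M_0$ deformation retracts equivariantly onto the disjoint union of the relevant bundles $S(V_{a,b})$. So $M_0$ also has finite homotopy type, and Lemma 5 gives an odd map $\tilde M_0\to S^{k-1}$.

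Lemma 2 now provides an odd map $\theta:\tilde M\to S^{k-1}$. Define

$$\chi(x)=d_H(x,\tau x)\,\theta(x)$$

on asymmetric configurations, where $d_H$ is the Hausdorff distance, and put $\chi(x)=0$ on symmetric ones. This map is continuous and odd, and it vanishes exactly when $\tau x=x$. ∎

### A.3 Proof of Theorem 3

**(a)** For the lower bound, take the family $Q$ of A.1 for each kind. Place these families far apart along the same mirror, and give each particle of $B$ the kind of its partner in $A$. Ranks add, and the nonzero dual classes have a nonzero cross product. So Lemma 1 applies whenever $k<m\sum_j\kappa(n_j)$. The rest of the proof of Theorem 1(a) is unchanged.

For the upper bound, form the channels of A.1 separately for each kind, centering each kind at its own means. Use the same direction $e$ throughout, and take for $c$ generators of the invariants of $B$ under $O_g(3)\times\prod_jS_{n_j}$.

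The centroid of $B$ is a weighted mean of the centroids of the kinds, so the channels determine $e$. A reflection that fixes all channels fixes each kind. Hence the code is injective, and the factorization in A.1 applies with one sum per kind. The second expression for the threshold is Legendre's formula.

**(b)** For the lower bound, use the family for $m=1$ with all velocities zero, and the first column of (2).

For the upper bound, fix a law and a compact invariant set of off-axis scenes with $\bar x_A=0$. Choose a constant $\delta>0$ such that $\delta\|Y_i\|$ is always less than a quarter of the least distance between particles of $A$. The encoder forms the configuration

$$B^*=\{x_i+\delta Y_i:i\in A\}.$$

It sends the direction $e$ of the original scene, together with the $\kappa(n)$ channels (4) of $B^*$, computed with this $e$. Its scalars separate the $O_g(3)$-orbits of pairs $(e,B^*)$.

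The injectivity argument in A.1 shows that this code determines $B^*$. Matching each $x_i$ with the nearest point of $B^*$ then determines $Y_i$. As in A.1, compactness makes the decoder continuous, and Tietze extension and averaging extend both maps. This uses $\kappa(n)+1$ channels and does not depend on the size of $B$. ∎
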